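# On Dirichlet Majority Votes and Random Juries

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes theory randomises a weighted majority vote in two ways: by sampling a jury of voters from the weights, or by perturbing the weights with a Dirichlet distribution, as in Biggs, Zantedeschi and Guedj (2022). We show that the second is an exact instance of the first. With two classes, a Dirichlet vote of concentration $K$ predicts like the simple majority of a random odd number $N$ of sampled voters. The law of $N$ depends on $K$ alone, and $\mathbb E N\le K+\frac32$. This gives a generalisation bound for Dirichlet votes whose complexity is about $K$ times the categorical KL divergence, and so at most logarithmic in the number of voters. The Dirichlet KL divergence, by contrast, is at least linear in that number in the worst case, whatever the prior. The coefficient $K$ is asymptotically optimal.

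## 1 Introduction

Most guarantees for a weighted majority vote pass through a randomised proxy. The classical proxy is a *jury*: a few voters are drawn independently according to the weights, and each casts one vote. Juries underlie margin bounds from Schapire et al. (1998) to Larsen and Schalburg (2025).

Zantedeschi et al. (2021) introduced another proxy, which keeps every voter and draws the weights from a Dirichlet distribution. Biggs et al. (2022) de-randomised it with margins and obtained very tight numerical guarantees. They present the two proxies as a trade-off. The Dirichlet de-randomises well, but its KL divergence is unbounded over the simplex, whereas each juror costs at most the logarithm of the number of voters.

We ask whether the two proxies are different at all: *is a Dirichlet vote a jury?* No jury of fixed size will do, since its loss is a polynomial in the weights and the Dirichlet loss is not. For a jury of random size the answer is yes.

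**Our contribution.** We prove an exact jury representation of the Dirichlet loss, with and without a margin. We deduce a PAC-Bayes bound with the same empirical term as existing Dirichlet bounds and with the complexity of a jury. No choice of prior gives such a bound through the Dirichlet KL divergence. At zero margin, the jury size and the coefficient in the bound are both optimal to leading order.

**Outline.** Section 2 reviews earlier work. Section 3 states and proves the main results. Section 4 evaluates their tightness, with proofs in the appendices, and Section 5 concludes.

### 1.1 Notation and setting

We have voters $h_1,\dots,h_d:\mathcal X\to[c]$, weights $\theta$ in the simplex $\Delta^d$, and a sample $S\sim\mathcal D^m$. On an example $(x,y)$, write
$$p=\sum_{i:h_i(x)=y}\theta_i,\qquad q=1-p,\qquad M(\theta,x,y)=\frac p2-\frac12\max_{k\ne y}\sum_{i:h_i(x)=k}\theta_i .$$
The margin loss is $\ell_\gamma=\mathbf 1\{M\le\gamma\}$, and $L_0(\theta)=\mathbb E_{\mathcal D}\,\ell_0$ is the risk of the deterministic vote.

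Let $K>0$ and $\gamma\in[0,\frac12)$. The *Dirichlet vote* uses random weights $\xi\sim\mathrm{Dir}(K\theta)$, with zero weights left at zero. By the aggregation property, the weight $W$ that $\xi$ gives to the true label is $\mathrm{Beta}(Kp,Kq)$. Set
$$F(p)=\mathbb P\left(W>\tfrac12+\gamma\right).$$
The *Dirichlet loss* is $1-F(p)=I_{1/2+\gamma}(Kp,Kq)$, where $I$ is the regularised incomplete beta function. Its averages over $\mathcal D$ and $S$ are $L^K_\gamma(\theta)$ and $\hat L^K_\gamma(\theta)$.

This loss equals $\mathbb E\,\ell_\gamma(\xi,x,y)$ when $c=2$ and bounds it from above for every $c$, because $M(\xi,x,y)\ge W-\frac12$. It is the closed form optimised by Zantedeschi et al. (2021) and Biggs et al. (2022).

A *jury* of size $n$ and quota $r$ consists of $n$ independent draws from $\theta$. It succeeds if at least $r$ of them vote for $y$, which has probability $\mathbb P(\mathrm{Bin}(n,p)\ge r)$. Throughout,
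$$\mu=\operatorname{artanh}(2\gamma),\qquad T=\begin{cases}K+\frac32&\text{if }\gamma=0,\\[2pt] (1+2\mu)K+5&\text{if }\gamma>0.\end{cases}$$

### 1.2 Overview of results

At $\gamma=0$ our main result is the identity
$$I_{1/2}(Kp,Kq)=\mathbb P\left(\mathrm{Bin}(N,p)<N/2\right)\qquad\text{for all }p\in[0,1],$$
where $N$ is odd and $\mathbb EN\le K+\frac32$. A positive margin corresponds to a random quota. It follows that for any prior weights $\nu\in\Delta^d$, with probability at least $1-\delta$, for all $\theta$, $K$ and $\gamma$,
$$L^K_\gamma(\theta)\le O\left(\hat L^K_\gamma(\theta)+\frac{T\,\mathrm{KL}(\theta,\nu)+\log(Tm/\delta)}m\right).$$

## 2 Background

### 2.1 PAC-Bayes bounds

Let $\mathrm{kl}(u,v)$ be the KL divergence between Bernoulli laws, and $\mathrm{kl}^{-1}(u,\epsilon)=\sup\{v:\mathrm{kl}(u,v)\le\epsilon\}$.

**Theorem 1** (Langford and Seeger, 2001; Maurer, 2004). *Fix a loss with values in $[0,1]$, a prior $P$ on hypotheses and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $Q$ satisfies*
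$$\mathbb E_QL\le\mathrm{kl}^{-1}\left(\mathbb E_Q\hat L,\ \frac{\mathrm{KL}(Q,P)+\log(2\sqrt m/\delta)}m\right).$$

### 2.2 Bounds from juries

For a jury of fixed size $n$, Theorem 1 has complexity $n\,\mathrm{KL}(\theta,\nu)$. This device is due to Langford, Seeger and Megiddo (2001). It also gives the binomial bounds of Shawe-Taylor and Hardoon (2009) and Lacasse et al. (2010).

Simulating a function of $p$ from Bernoulli$(p)$ draws is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). That theory shows that some simulation of $F$ exists, but gives neither a majority rule nor a size close to $K$. Truncated stick-breaking (Sethuraman, 1994; Muliere and Tardella, 1998) approximates $\xi$ to accuracy $\epsilon$ with $1+K\log(1/\epsilon)$ unequally weighted voters on average.

**Our contributions.** Our representation is exact and unweighted, and its size has no logarithmic factor.

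### 2.3 Dirichlet stochastic majority votes

Zantedeschi et al. (2021), Biggs et al. (2022) and Leblanc and Germain (2025) apply Theorem 1 with $Q=\mathrm{Dir}(K\theta)$. Bastian et al. (2026) certify a single draw from this posterior, using its density ratio or Rényi divergence. Dirichlet processes have also been used in PAC-Bayes bounds for deep networks (Vashishtha, 2026).

Generic tools can avoid the Dirichlet divergence, at a price. For $\gamma=0$ and $K\ge1$, Lipschitz contraction gives a slow rate with leading term $\sqrt{K\,\mathrm{KL}(\theta,\nu)/m}$ (Kakade et al., 2008). Smoothness gives a fast rate with large constants and an additional $\log^3m$ (Srebro et al., 2010).

The function $F$ is the distribution function of a quantile of a Dirichlet process with uniform base measure (Ferguson, 1973; Hjort and Petrone, 2007). After rescaling, it is also the continuous binomial distribution function of Ilienko (2013). The familiar identity between beta and binomial tails is different from ours: there $Kp$ is the quota and $\frac12+\gamma$ is the success probability.

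**Our contributions.** We obtain a small-kl bound on the Dirichlet risk with no factor of $\log m$ multiplying the complexity. At zero margin its leading coefficient is optimal.

## 3 Main results

**Theorem 2.** *For every $K>0$ and $\gamma\in[0,\frac12)$ there are random integers $1\le R\le N$, whose law depends only on $(K,\gamma)$, such that $\mathbb EN\le T$ and*
$$F(p)=\mathbb P\left(\mathrm{Bin}(N,p)\ge R\right)\qquad\text{for all }p\in[0,1].$$
*If $\gamma=0$, then $N$ is odd and $R=(N+1)/2$.*

The prediction of a binary Dirichlet vote at a given input can therefore be sampled exactly by evaluating at most $K+\frac32$ voters on average, however large $d$ is. Equivalently, the median of a Dirichlet process with concentration $K$ has the law of the sample median of $N$ draws from its base measure.

The theorem also settles which proxy follows the deterministic binary vote more closely.

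**Corollary 3.** *For every $p\ge\frac12$ and every odd $n\ge K+\frac32$,*
$$\mathbb P\left(\mathrm{Bin}(n,p)<n/2\right)\le I_{1/2}(Kp,Kq)\le q .$$

### 3.1 A PAC-Bayes bound without the Dirichlet divergence

Define
$$C_d(t)=\log\frac{\Gamma(t+d/2)\,\Gamma(1/2)}{\Gamma(t+1/2)\,\Gamma(d/2)}=\frac{d-1}2\log\left(1+\frac td\right)+O(d).$$

**Theorem 4.** *Fix any number of classes, any $\mathcal D$, $\nu\in\Delta^d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Delta^d$, $K>0$ and $\gamma\in[0,\frac12)$,*
$$L^K_\gamma(\theta)\le\mathrm{kl}^{-1}\left(\hat L^K_\gamma(\theta),\ \frac{\min\{T\,\mathrm{KL}(\theta,\nu),\,C_d(T)\}+3\log(T+1)+\log(4\sqrt m/\delta)}m\right).$$

For uniform $\nu$, the first entry of the minimum is at most $T\log d$. For fixed $d$ and large $K$, the second has the same leading term $\frac{d-1}2\log K$ as the Dirichlet divergence. Unlike that divergence, it stays bounded as weights tend to zero.

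The bound passes to the deterministic vote by the usual Markov argument. On a misclassified example $p\le\frac12$, and $F$ is increasing, so
$$L_0(\theta)\le\frac{L^K_\gamma(\theta)}{1-F(1/2)}.\tag{1}$$
Here $F(\frac12)=\frac12$ when $\gamma=0$. In general $F(\frac12)\le(1-4\gamma^2)^{K/2}$, by Chernoff's inequality and (4) below at $z=\psi=0$.

We use (1) in place of Theorem 4 of Biggs et al. (2022), whose exponent is too large. At a binary tie that result would give $F(\frac12)\le e^{-4(K+1)\gamma^2}$. With $\gamma=K^{-1/2}$ and $K\to\infty$, the left side tends to the standard normal tail at $2$, about $0.023$. The right side tends to $e^{-4}\approx0.018$.

### 3.2 Proof of main results

Everything follows from the next theorem, which says that $F'$ extends to an entire function with only real zeros. Put $z=K(2p-1)$, so that
$$K+z=2Kp,\qquad K-z=2Kq,\qquad K^2-z^2=4K^2pq .$$
Write $\omega=\mu+i\psi$ and define the entire function
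$$H(z)=\int_{-\pi/2}^{\pi/2}(\cos\psi)^{K-1}\,\frac{\omega}{\sinh\omega}\,e^{iz\psi}\,d\psi .$$

**Theorem 5.** *For $0<p<1$,*
$$F'(p)=\frac K\pi(\cosh\mu)^{1-K}e^{\mu z}H(z).\tag{2}$$
*Moreover $H(0)>0$, and there are $u_j,v_j\in(K+2j,\,K+2j+2)$ such that*
$$H(z)=H(0)\,E(z)\prod_{j\ge0}\left(1-\frac z{u_j}\right)\left(1+\frac z{v_j}\right).\tag{3}$$
*Here either $E=1$, or $E(z)=1-z/z_*$ with $z_*$ real and $|z_*|\ge K$. If $\gamma=0$, then $E=1$ and $u_j=v_j$.*

We first deduce the main results. The step from real zeros to a positive expansion in $pq$ is the one used for palindromic polynomials in combinatorics (Brändén, 2004; Gal, 2005).

*Proof of Theorem 2.* **The mixture.** If $u_j\ge v_j$, the $j$th factor in (3) equals
$$\Phi_j(p,q)=\frac{(u_j+K)(v_j-K)+2K(u_j-v_j)\,p+4K^2pq}{u_jv_j}.$$
If $u_j<v_j$, exchange $u_j$ with $v_j$ and $p$ with $q$. In both cases $\Phi_j$ has non-negative coefficients. Treating $p$ and $q$ as independent variables, $\Phi_j=1+O(j^{-2})$ locally uniformly.

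The factor $E$ can be written as an affine function of $p$ or of $q$ with non-negative coefficients. Also $e^{\mu z}=e^{-\mu K}e^{2\mu Kp}$. Hence $F'(p)=\Psi(p,1-p)$, where
$$\Psi(p,q)=\text{const}\cdot e^{2\mu Kp}\,E\prod_j\Phi_j=\sum_{k,l\ge0}a_{kl}\,p^kq^l$$
is entire and every $a_{kl}\ge0$. With $B$ the beta function, define
$$\mathbb P(N=k+l+1,\ R=k+1)=a_{kl}\,B(k+1,l+1).$$
These numbers sum to $\int_0^1F'=1$. The representation follows by integrating term by term, since
$$\int_0^pt^k(1-t)^l\,dt=B(k+1,l+1)\ \mathbb P\left(\mathrm{Bin}(k+l+1,p)\ge k+1\right).$$
When $\gamma=0$, $\Psi$ depends only on the product $pq$. Then only $k=l$ occurs, which is simple majority.

**The expected size.** Let $D=p\,\partial_p+q\,\partial_q$, which multiplies $p^kq^l$ by $k+l$. Evaluating on $q=1-p$,
$$\mathbb EN-1=\int_0^1\frac{D\Psi}{\Psi}\,F'(p)\,dp,\qquad \frac{D\Psi}\Psi=2\mu Kp+\frac{DE}E+\sum_j\frac{D\Phi_j}{\Phi_j}.$$
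Suppose $u_j\ge v_j$, the other case being symmetric. Put
$$A_1=K+z,\qquad A_2=K-z+u_j-v_j,\qquad \rho=v_j-K,\qquad \sigma=\frac{A_1+A_2}2 .$$
Then $\rho\ge2j$, $\sigma\le K+1$, and
$$\frac{D\Phi_j}{\Phi_j}=\frac{(K+z)\big(u_j-v_j+2(K-z)\big)}{(v_j+z)(u_j-z)}\le\frac{2A_1A_2}{A_1A_2+2\sigma\rho+\rho^2}\le\frac{2\sigma^2}{(\sigma+\rho)^2}.$$
The last step uses $A_1A_2\le\sigma^2$. Comparing with an integral,
$$\sum_j\frac{D\Phi_j}{\Phi_j}\le\sum_{j\ge0}\frac{2(K+1)^2}{(K+1+2j)^2}\le K+3 .$$
Since $DE/E\le1$, we obtain $\mathbb EN\le(1+2\mu)K+5$.

**The case $\gamma=0$.** Now $\sigma=K$ and $\sigma+\rho=u_j$. By (3),
$$\mathbb EN-1\le\sum_j\frac{2K^2}{u_j^2}=-K^2\,\frac{H''(0)}{H(0)}=K^2\langle\psi^2\rangle ,$$
where $\langle\cdot\rangle$ is the mean under the density proportional to $(\cos\psi)^{K-1}\psi/\sin\psi$ on $(0,\pi/2)$. Integration by parts gives
$$K\int_0^{\pi/2}\frac{\psi^3}{\sin\psi}(\cos\psi)^{K-1}d\psi=\int_0^{\pi/2}\left(\frac{\psi^3}{\sin^2\psi}\right)'(\cos\psi)^K\,d\psi .$$
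In terms of $t=\psi\cot\psi\in(0,1)$, this says that $K\langle\psi^2\rangle=\langle3t-2t^2\rangle$.

We have $3t-2t^2\le\min\{9/8,\ 2-t\}$. Also $1-t\le4\psi^2/\pi^2$, because $(1-\psi\cot\psi)/\psi^2$ has non-negative Taylor coefficients and is therefore increasing. Hence
$$K^2\langle\psi^2\rangle\le K+\frac4{\pi^2}K\langle\psi^2\rangle\le K+\frac9{2\pi^2}<K+\frac12 .\qquad\square$$

*Proof of Corollary 3.* Let $e_k=\mathbb P(\mathrm{Bin}(2k+1,p)\le k)$, so $e_0=q$. Conditioning on the first $2k-1$ votes gives
$$e_{k-1}-e_k=\left(p-\tfrac12\right)\binom{2k}k(pq)^k .$$
This is non-negative and non-increasing in $k$, so the piecewise linear interpolation of $(e_k)$ is non-increasing and convex. By Theorem 2, $I_{1/2}(Kp,Kq)=\mathbb E\,e_{(N-1)/2}$. This is at most $e_0$, and by Jensen's inequality it is at least $e_{(n-1)/2}$. $\square$

*Proof of Theorem 4.* Take as hypotheses the tuples $(n,r,i_1,\dots,i_n)$ with $1\le r\le n$. The loss is $1$ when fewer than $r$ of the listed voters are correct, and $0$ otherwise.

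Let $Q$ draw $(n,r)$ as in Theorem 2, and then draw the indices independently from $\theta$. Its true and empirical risks are exactly $L^K_\gamma(\theta)$ and $\hat L^K_\gamma(\theta)$.

Let $J_n$ be the Krichevsky–Trofimov law on $[d]^n$, the mixture of product laws under $\mathrm{Dir}(\frac12,\dots,\frac12)$. It satisfies $\theta^{\otimes n}\le e^{C_d(n)}J_n$ pointwise for every $\theta$ (Davisson et al., 1981; Csiszár and Shields, 2004, Chapter 6).

Let $P$ give each pair $(n,r)$ mass $1/(n^2(n+1))$, and then draw the indices from $\frac12(\nu^{\otimes n}+J_n)$. By the chain rule,
$$\mathrm{KL}(Q,P)\le3\,\mathbb E\log(N+1)+\log2+\mathbb E\min\{N\,\mathrm{KL}(\theta,\nu),\,C_d(N)\}.$$
The function $C_d$ is non-decreasing and concave, because the digamma function is increasing and concave. We may therefore replace $N$ by $T$, by Jensen's inequality. The prior does not depend on $(\theta,K,\gamma)$, so Theorem 1 gives the result. $\square$

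*Proof of Theorem 5.* **The integral formula.** Let $a=Kp$ and $b=Kq$, so $z=a-b$. Let $G_a,G_b$ be independent gamma variables with these shapes and unit scale. Then $F(p)=\mathbb P(Y>0)$ for $Y=e^{-\mu}G_a-e^{\mu}G_b$, and
$$\mathbb Ee^{tY}=(1-te^{-\mu})^{-a}(1+te^{\mu})^{-b}\qquad\text{for }-e^{-\mu}<\operatorname{Re}t<e^{\mu}.$$
Parametrise the middle line of this strip by
$$t=\sinh\mu+i\cosh\mu\tan\psi=\frac{\sinh\omega}{\cos\psi},\qquad|\psi|<\frac\pi2 .$$
On this line $1\mp te^{\mp\mu}=e^{\mp\omega}\cosh\mu/\cos\psi$. Therefore
$$\mathbb Ee^{tY}=\left(\frac{\cos\psi}{\cosh\mu}\right)^Ke^{z\omega},\qquad\frac{dt}t=\frac{i\cosh\mu}{\cos\psi\,\sinh\omega}\,d\psi .\tag{4}$$
For $\mu>0$ the line lies to the right of the origin, and Laplace inversion gives the absolutely convergent integral
$$F(p)=\frac1{2\pi i}\int\mathbb Ee^{tY}\,\frac{dt}t=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\left(\frac{\cos\psi}{\cosh\mu}\right)^{K-1}\frac{e^{z\omega}}{\sinh\omega}\,d\psi .$$
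Differentiating in $p$ proves (2) for $\mu>0$. For $\mu=0$, integrate (2) between two values of $p$ and let $\mu\downarrow0$. Dominated convergence applies because $\omega/\sinh\omega$ stays bounded.

Thus $F$ extends to an entire function. The substitution $\psi\to-\psi$ shows that $H$ is real on the real axis, and that it is even when $\mu=0$. For $0<p<1$, differentiating the beta density gives
$$F'(p)=K\operatorname{Cov}\left(\mathbf 1\{W>\tfrac12+\gamma\},\ \log\frac W{1-W}\right)>0 .$$
So $H>0$ on $(-K,K)$.

**Finding zeros.** With $b=K-a$, the identity
$$1-F=\frac{\Gamma(K)}{\Gamma(a)\Gamma(b)}\int_0^{1/2+\gamma}t^{a-1}(1-t)^{b-1}\,dt$$
continues analytically to $\operatorname{Re}a>0$. Its right side vanishes at $b=0,-1,-2,\dots$, so $F=1$ at $z=K+2j$ for every $j\ge0$. The complementary integral shows in the same way that $F=0$ at $z=-K-2j$.

Rolle's theorem now gives zeros $u_j$ and $-v_j$ of $H$, with $u_j,v_j$ in the stated intervals. When $\mu=0$ we choose $v_j=u_j$.

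**There is at most one other zero.** Since $(\cos\psi)^{K-1}\le C(\pi/2-|\psi|)^{K-1}$,
$$|H(z)|\le C'\,e^{\pi|\operatorname{Im}z|/2}\,|\operatorname{Im}z|^{-K}.$$
Jensen's formula on the circle of radius $r$ bounds the zeros $\zeta$ of $H$, counted with multiplicity:
$$\sum_{|\zeta|<r}\log\frac r{|\zeta|}\le r-K\log r+O(1).$$
Take $r=K+2n$ with $n\to\infty$. By Stirling's formula, the zeros already found contribute at least
$$2\sum_{j=1}^n\log\frac r{K+2j}=r-(K+1)\log r+O(1).$$
Each further zero contributes $\log r+O(1)$, so there is at most one. It is real, because non-real zeros come in conjugate pairs, and it lies outside $(-K,K)$. When $H$ is even it cannot exist, because its negative would be a second one.

**The product.** The function $H$ has order at most one, and $\sum_j|1/u_j-1/v_j|<\infty$. Hadamard's factorisation theorem therefore gives (3) up to a factor $e^{\alpha z}$ with $\alpha$ real. It remains to show that $\alpha=0$.

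For $0<|\psi|<\pi/2$,
$$\operatorname{Re}\big(\omega\,\overline{\sinh\omega}\big)=\mu\sinh\mu\cos\psi+\psi\cosh\mu\sin\psi>0 .$$
Hence $\operatorname{Re}H(iy)>0$ for all real $y$, and the continuous argument of $H(iy)$ is bounded. By the factorisation, this argument equals
$$\alpha y+\arg E(iy)+\sum_j\left(\arctan\frac y{v_j}-\arctan\frac y{u_j}\right).$$
For $y>0$, the $j$th summand has modulus at most $\arctan\frac y{K+2j}-\arctan\frac y{K+2j+2}$. These bounds telescope, so the sum has modulus at most $\pi/2$. Thus $\alpha y$ is bounded as $y\to\infty$, and $\alpha=0$. $\square$

## 4 Evaluation of tightness

**Comparison with existing Dirichlet bounds.** One might blame the large Dirichlet divergence on a poor prior, a poor choice of $K$, or weights near zero. The next result rules out all three. Let $\nu_0$ denote the uniform weights.

**Theorem 6.** *Let $d$ be even, let $s\in(0,1)$, and let $P$ be any probability measure on $\Delta^d$. There is a $\theta$ with all entries in $\{(1\pm s)/d\}$ such that*
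$$\mathrm{KL}\left(\mathrm{Dir}(K\theta),P\right)\ge\frac d2\,\mathrm{KL}(\theta,\nu_0)\qquad\text{for every }K>0 .$$

Theorem 4 replaces this factor $d/2$ by $T$.

For example, take $s=\frac12$, so that $\mathrm{KL}(\theta,\nu_0)\approx0.131$. Suppose the heavier voters are always right and the lighter ones always wrong. By (5) in Appendix B, the Dirichlet loss at $\gamma=0$ is at most $e^{-K/8}$. With $K=8\log m$, Theorem 4 certifies a risk of $O(\log(m/\delta)/m)$ for every $d$. Theorem 1 with prior $P$ and posterior $\mathrm{Dir}(K\theta)$ returns at least $1-e^{-d/(16m)}$ for every $K$, and this tends to $1$ as $d/m$ grows.

**The coefficient $K$.** Neither the jury size nor the bound can be improved by a constant factor.

**Theorem 7.** *Let $\gamma=0$.*

*(a) Suppose a randomised procedure reads independent Bernoulli$(p)$ votes, stops adaptively, and outputs $1$ with probability $F(p)$ and $0$ otherwise, for every $p\in(0,1)$. At $p=\frac12$ it reads at least $K-5K^{2/3}$ votes on average.*

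*(b) For every $\epsilon\in(0,1)$ and all sufficiently large $K$, there are $\eta>0$ and a sequence of binary problems with finitely many voters, priors $\nu$ and sample sizes $m\to\infty$ with the following property. With probability tending to one, some $\theta$ has $\hat L^K_0(\theta)<L^K_0(\theta)$ and*
$$m\,\mathrm{kl}\big(\hat L^K_0(\theta),L^K_0(\theta)\big)\ge(1-\epsilon)\,K\,\mathrm{KL}(\theta,\nu)\ge\eta m .$$

The quantities in (b) grow linearly in $m$, so additive logarithmic terms cannot make up for a smaller coefficient.

**More than two classes.** Theorems 2 and 4 concern the closed-form loss and hold for every $c$. The stronger statement about the predicted label holds only for two classes.

**Theorem 8.** *Let $c\ge3$ and $K>0$. There is no law of $N$ such that, for all class weights, the winner of the Dirichlet vote has the law of the plurality winner among $N$ sampled voters, with ties broken uniformly.*

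## 5 Discussion and conclusion

The Dirichlet loss is an average of jury losses. Whatever it captures about the correlation between voters is therefore also captured by juries of average size about $K$. By Corollary 3, a fixed jury of about that size agrees with the deterministic binary vote at least as often on every input. By Theorem 6, the Dirichlet divergence can pay for information about each of the $d$ weights, although the loss depends only on about $K$ sampled voters.

The results have some limits.

- The representation holds one input at a time. This suffices for expected risks, but it does not describe a single draw $\xi$ reused across inputs.
- Our complexity term is not smaller for every $\theta$, since the Dirichlet divergence vanishes when posterior and prior coincide. A union bound gives the better of the two at a cost of $\log2$.
- The improvement concerns the Dirichlet risk and the certificates built on it. We do not improve the worst-case rate of Larsen and Schalburg (2025) for the ordinary margin loss.

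**Conclusion.** A binary Dirichlet vote is the simple majority of a jury of random size, and it generalises like one. Two questions remain open: the optimal jury size for $\gamma>0$, and whether a rule other than plurality can reproduce the multi-class winner from $O(K)$ voters, uniformly in $c$.

## A Proof of Theorem 6

For $\sigma\in\{\pm1\}^{d/2}$, put $\theta^\sigma_{2j-1}=(1+s\sigma_j)/d$ and $\theta^\sigma_{2j}=(1-s\sigma_j)/d$. Each of these vectors has
$$\mathrm{KL}(\theta^\sigma,\nu_0)=\kappa:=\mathrm{kl}\left(\tfrac{1+s}2,\tfrac12\right).$$
Suppose that every $\sigma$ has some $K_\sigma$ with $\mathrm{KL}(\mathrm{Dir}(K_\sigma\theta^\sigma),P)<d\kappa/2$. Draw $\sigma$ uniformly, and then $\xi\sim\mathrm{Dir}(K_\sigma\theta^\sigma)$. Mutual information is at most the average divergence from any fixed measure, so $\mathsf I(\sigma;\xi)<d\kappa/2$.

Given $\sigma$, the ratio $\xi_{2j-1}/(\xi_{2j-1}+\xi_{2j})$ is a beta variable with mean $(1+s\sigma_j)/2$. By the upper bound in Corollary 3, the sign of $\xi_{2j-1}-\xi_{2j}$ differs from $\sigma_j$ with probability at most $(1-s)/2$. Fano's inequality gives $\mathsf I(\sigma_j;\xi)\ge\kappa$. The $\sigma_j$ are independent, so
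$$\mathsf I(\sigma;\xi)\ge\sum_j\mathsf I(\sigma_j;\xi)\ge d\kappa/2,$$
a contradiction. $\square$

## B Proof of Theorem 7

For $p=(1+s)/2$ with $0<s<1$, the Chernoff and Pinsker inequalities give
$$F(q)=1-F(p)\le\mathbb Ee^{-s(G_{Kp}-G_{Kq})}=e^{-K\,\mathrm{kl}(p,1/2)}\le e^{-Ks^2/2}.\tag{5}$$

**Part (a).** We follow the argument of Hoeffding (1960). Let $\tau$ be the number of votes read, and let $\Delta$ be the number of ones minus the number of zeros among them. Expectations are taken at $p=\frac12$. We may assume $K>1$ and $\bar\tau:=\mathbb E\tau\le K$. Wald's second identity gives $\mathbb E\Delta^2=\bar\tau$.

The likelihood ratios of $p=(1\pm s)/2$ against $p=\frac12$ are
$$\Lambda_\pm=(1-s^2)^{\tau/2}e^{\pm\Delta\operatorname{artanh}s}.$$
By (5), the output is $0$ under $(1+s)/2$ with probability at most $e^{-Ks^2/2}$. The same bound holds for output $1$ under $(1-s)/2$. Adding the two and applying Jensen's inequality,
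$$2e^{-Ks^2/2}\ge\mathbb E\min(\Lambda_+,\Lambda_-)\ge\exp\left(-\frac{\bar\tau s^2/2+s\sqrt{\bar\tau}}{1-s^2}\right).$$
Here we used $-\log(1-s^2)\le s^2/(1-s^2)$ and $\operatorname{artanh}s\le s/(1-s^2)$. Rearranging,
$$\bar\tau\ge K-Ks^2-\frac2{s^2}-\frac{2\sqrt K}s .$$
Taking $s=K^{-1/6}$ proves the claim.

**Part (b).** As in Grønlund et al. (2019), we make the vote fail on points missing from the sample. Fix an integer $k$. For large $K$, put
$$\beta=k^{1/4},\qquad\alpha=\sqrt{2k}+\beta,\qquad p_0=\frac12+\frac\alpha{2\sqrt K},\qquad p_1=\frac12-\frac\beta{2\sqrt K}.$$
Let $\mathcal D$ be uniform on $n$ labelled points, let $m=kn$, and take all $2^n$ binary voters on these points. The number $U$ of unsampled points satisfies $U/n\to e^{-k}$ in probability as $n\to\infty$.

Under $\nu$, let a voter be correct at each point independently with probability $p_0$. Define $\theta$ in the same way, but with probability $p_1$ at the unsampled points.

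Below, $o(1)$ refers to letting $n\to\infty$, then $K\to\infty$, then $k\to\infty$. Since $K\,\mathrm{kl}(p_1,p_0)\to(\alpha+\beta)^2/2$ as $K\to\infty$,
$$K\,\mathrm{KL}(\theta,\nu)=UK\,\mathrm{kl}(p_1,p_0)=(1+o(1))\,kU .$$
By (5),
$$\hat L^K_0(\theta)\le e^{-\alpha^2/2}\le e^{-k}e^{-\beta^2/2},\qquad L^K_0(\theta)\ge\frac Un\left(1-e^{-\beta^2/2}\right).$$
So the ratio of the empirical risk to the true risk is $o(1)$. The inequality $\mathrm{kl}(u,v)\ge v-u-u\log(v/u)$ then gives
$$m\,\mathrm{kl}\big(\hat L^K_0(\theta),L^K_0(\theta)\big)\ge(1-o(1))\,kU .$$
Choose $k$ large in terms of $\epsilon$, and then any sufficiently large $K$. Since $kU/m\to e^{-k}$, both inequalities follow. $\square$

## C Proof of Theorem 8

Fix $p\in(0,1)$ and give three classes the weights $((1-\epsilon)p,(1-\epsilon)q,\epsilon)$. We compare the probabilities that the third class wins, to first order in $\epsilon$.

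**The jury.** Let $X$ be the number of votes for the third class in a jury of size $n$. A win with $X\ge2$ requires $X\ge n/3$, and hence $X(X-1)\ge n^2/18$. By Markov's inequality this has probability at most $18\epsilon^2$, for every $n$. A win with $X=1$ requires $n\le3$. So the winning probability, divided by $\epsilon$, tends to
$$\mathbb P(N=1)+\mathbb P(N=2)+2pq\,\mathbb P(N=3),$$
which is a polynomial in $p$.

**The Dirichlet vote.** Let $g(a,t)=\mathbb P(G_a\le t)$. The winning probability is
$$\frac1{\Gamma(K\epsilon)}\int_0^\infty t^{K\epsilon-1}e^{-t}\,g\big((1-\epsilon)Kp,t\big)\,g\big((1-\epsilon)Kq,t\big)\,dt .$$
By dominated convergence, its ratio to $\epsilon$ tends to $K\,V(Kp)$, where
$$V(a)=\int_0^\infty e^{-t}g(a,t)\,g(K-a,t)\,\frac{dt}t .$$

It remains to show that $V$ is not a polynomial on $(0,K)$. The expressions
$$g(a,t)=t^ae^{-t}\sum_{l\ge0}\frac{t^l}{\Gamma(a+l+1)}=1-\frac1{\Gamma(a)}\int_t^\infty r^{a-1}e^{-r}\,dr$$
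are entire in $a$. They show that $g(a,t)\,g(K-a,t)$ is $O(t^K)$ at zero and $O(1)$ at infinity, locally uniformly in $a$. Thus $V$ is entire.

For integers $j\ge0$ we have $g(-j,t)=1$, so
$$V(-j)=\int_0^\infty e^{-t}g(K+j,t)\,\frac{dt}t .$$
These values are positive and tend to zero as $j\to\infty$, which is impossible for a polynomial. $\square$
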